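# A Sharp Regularization Threshold for Learning in Mean-field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much regularization is needed to learn a stationary equilibrium of a discounted mean-field game from a simulator. Existing guarantees for Lipschitz games require a contractive equilibrium operator. The usual bound $\Lambda$ on its Lipschitz constant is inversely proportional to the strength of the regularizer. We prove that, for games with two actions, the boundary of efficient learning is $\Lambda=2$ rather than $\Lambda=1$. If $\Lambda<2$, an optimistic Q-learning algorithm finds an approximate equilibrium with polynomially many samples and operations, although the game may have several equilibria. If $\Lambda>2$, every algorithm needs a number of samples exponential in the number of states, even at a fixed accuracy. Both statements hold for every strongly convex regularizer. For an arbitrary finite action space, the same lower bound holds and the algorithm works whenever $\Lambda<\sqrt2$.

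## 1 Introduction

This paper studies the amount of regularization that makes a mean-field game (MFG) learnable. In such a game, a generic agent solves a Markov decision problem whose rewards and transitions depend on the state distribution of a large population. A stationary equilibrium is a policy that is optimal against its own invariant distribution. Regularization subtracts a strongly convex function of the agent's mixed action from the reward. It stabilizes the optimal policy but also distorts the game, so one wants as little of it as possible.

MFGs were introduced by Lasry and Lions [15] and by Huang, Malhamé and Caines [12]. For discrete-time models, Guo et al. [9] analyzed Q-learning under the hypothesis that the equilibrium operator is a contraction. Anahtarci, Kariksiz and Saldi [2] derived this hypothesis from Lipschitz conditions on the model and a sufficiently strong regularizer. Cui and Koeppl [6] obtained a related result for entropy. Later works refined the algorithms and the sampling model while keeping contraction [19, 20, 22]. Contraction conditions have also been developed for non-stationary and average-reward games [3, 1].

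Outside the contractive regime, polynomial guarantees typically use additional structure, such as monotonicity [4] or a small class of candidate models [11]. Yardim, Goldman and He [21] proved that unregularized Lipschitz MFGs are PPAD-complete. Their result does not say how much regularization removes the difficulty. In particular, it leaves open whether contraction is the true boundary of efficient learning.

We answer this question. Let $L$ measure the sensitivity of the optimal Q-function to the population, let $K$ measure the sensitivity of the population to the policy, and let $\rho$ be the modulus of strong convexity of the regularizer. The usual argument gives a contraction when $\Lambda=KL/\rho<1$. For two actions, we obtain the following worst-case picture.

| Regime | Equilibria | Cost of learning one |
|---|---|---|
| $\Lambda<1$ | unique | polynomial, by contraction |
| $1<\Lambda<2$ | possibly several | polynomial (Theorem 1) |
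| $\Lambda>2$ | possibly several | exponential in the number of states (Theorem 2) |

Thus the threshold lies at exactly half of the regularization required for contraction. The lower bound uses no complexity hypothesis, and its Lipschitz constants and accuracy do not depend on the number of states. With three or more actions, we locate the threshold in $[\sqrt2,2]$ but do not determine it exactly.

The factor two has a simple source. The optimal policy is Lipschitz at every state, whereas the population responds only to an average over states. Two policies can be maximally far apart at every state, but many policies cannot all be so from one another. This is the averaging behind Plotkin's bound for codes [17], and it gives a quantitative analogue of Darbo's set contractions [7]. Our algorithm exploits it through McShane's envelope [16], which is familiar from Lipschitz optimization. The lower bound hides a long path surrounded by a counterflow, following Hirsch, Papadimitriou and Vavasis [10], and labels the path by codewords, following Rubinstein [18]. The main work there is to bring the Lipschitz constant down to $2+o(1)$.

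Section 2 describes the model. Section 3 proves that the equilibrium operator contracts on average. Section 4 gives the learning algorithm. Section 5 gives the lower bound and the resulting threshold, and Section 6 concludes.

**Notation.** For a finite set $\mathsf E$, $\mathcal P(\mathsf E)$ is the set of probability distributions on $\mathsf E$, with the $l_1$-norm. We write $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. Minima and inequalities between arrays are entrywise, and a scalar added to an array is added to every entry. The truncation of $t$ to $[a,b]$ is $[t]_a^b$. Constants in $O(\cdot)$ are absolute.

## 2 Mean-Field Games

A mean-field game is a tuple $(\mathsf X,\mathsf A,p,r)$. The state space $\mathsf X$ and the action space $\mathsf A$ are finite, and $|\mathsf A|\ge2$. Given the state-measure $\mu\in\mathcal P(\mathsf X)$, an agent who takes action $a$ at state $x$ receives a bounded reward $r(x,a,\mu)$ and moves according to $p(\cdot|x,a,\mu)$. A policy is a map $\pi:\mathsf X\to\mathsf U:=\mathcal P(\mathsf A)$.

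As in [2], the learner has a simulator. On input $(x,a,\mu)$, it returns $r(x,a,\mu)$ and a sample from $p(\cdot|x,a,\mu)$.

**Assumption 1.** There are constants $K_a,K_x,K_\mu$ with $K_x+K_\mu<1$ such that, for all arguments,
$$
\begin{aligned}
\|p(\cdot|x,a,\mu)-p(\cdot|x,\hat a,\mu)\|_1&\le 2K_a,\\
\|p(\cdot|x,a,\mu)-p(\cdot|\hat x,\hat a,\mu)\|_1&\le 2K_x,\\
\|p(\cdot|x,a,\mu)-p(\cdot|x,a,\hat\mu)\|_1&\le K_\mu\|\mu-\hat\mu\|_1 .
\end{aligned}
$$

This is the usual stability condition on the population under a fixed policy; compare [20]. Put $K:=K_a/(1-K_x-K_\mu)$.

**Lemma 1.** *Every policy $\pi$ has a unique invariant state-measure $M(\pi)$, that is, a unique solution of $\mu=\sum_{x,a}\mu(x)\pi(a|x)p(\cdot|x,a,\mu)$. If $\mu=M(\pi)$ and $\hat\mu=M(\hat\pi)$, then*
$$
\|\mu-\hat\mu\|_1\le K\sum_x(\mu\wedge\hat\mu)(x)\,\|\pi(x)-\hat\pi(x)\|_1 .
$$

*Proof.* See Appendix 7.2. ∎

### 2.1 Regularized Mean-Field Games

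Let $\Omega:\mathsf U\to\mathbb R$ be continuous and strongly convex in the $l_1$-norm, and let $\rho>0$ be its largest modulus of strong convexity (Appendix 7.1). An example is $\Omega(u)=\rho\sum_a u(a)\ln u(a)$. For $q\in\mathbb R^{\mathsf A}$, define
$$
\Omega^*(q):=\max_{u\in\mathsf U}\{\langle q,u\rangle-\Omega(u)\},
$$
and let $G(q)$ be the maximizer. For a table $Q\in\mathbb R^{\mathsf X\times\mathsf A}$, $G(Q)$ denotes the policy $x\mapsto G(Q(x,\cdot))$.

Fix a discount factor $\beta\in(0,1)$. The optimal regularized policy against $\mu$ is $G(q_\mu)$, where $q_\mu$ is the unique solution of the Bellman equation [8]
$$
q_\mu(x,a)=r(x,a,\mu)+\beta\sum_y p(y|x,a,\mu)\,\Omega^*(q_\mu(y,\cdot)).\tag{1}
$$

**Assumption 2.** There is $L>0$ such that $\|q_\mu-q_{\hat\mu}\|_\infty\le L\|\mu-\hat\mu\|_1$ for all $\mu,\hat\mu$.

The learner knows $\Omega$, $\beta$, a bound on the rewards, and the constants in both assumptions. We define
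$$
\Lambda:=KL/\rho .
$$

**Definition 1.** A policy $\pi$ is an *$\varepsilon$-equilibrium policy* if
$$
\max_x\|\pi(x)-G(q_{M(\pi)})(x)\|_1\le\varepsilon .
$$

For $\varepsilon=0$, the pair $(\pi,M(\pi))$ is a regularized mean-field equilibrium.

**Remark 1.** Suppose that Assumption 1 of [2] holds with constants $L_1$ and $K_1<2/5$. Then our assumptions hold with $K=K_1/(1-5K_1/2)$ and, by the proof of [2, Lemma 3], with $L=L_1/((1-\beta)(1-\beta K_1/2))$. Published contraction conditions differ in how they bound these sensitivities. The one in [2] reads $K_1L/\rho<2/3-K_1$, whereas $\Lambda<2$ reads $K_1L/\rho<2-5K_1$.

## 3 Mean-Field Equilibrium Operator

Define $\Phi(Q):=M(G(Q))$ and $H(\mu):=\Phi(q_\mu)$. The fixed points of $H$ are the equilibrium state-measures. Since $G$ is $1/\rho$-Lipschitz from $l_\infty$ to $l_1$, Lemma 1 shows that $\Phi$ is $K/\rho$-Lipschitz and $H$ is $\Lambda$-Lipschitz. We now show that a smaller constant applies when many points are compared at once. Put
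$$
\Gamma:=\begin{cases}1/2,&|\mathsf A|=2,\\ 1/\sqrt2,&|\mathsf A|\ge3.\end{cases}
$$

**Lemma 2.** *If $q_1,\dots,q_k\in\mathbb R^{\mathsf A}$ satisfy $\|q_i-q_j\|_\infty\le h$ for all $i,j$, then*
$$
\sum_{i,j}\|G(q_i)-G(q_j)\|_1\le k^2\,\Gamma h/\rho .
$$

*Proof.* See Appendix 7.3. ∎

**Proposition 1.** *Let $Q_1,\dots,Q_k$ be tables with $|Q_i(x,a)-Q_j(x,a)|\le h(x)$ for all $i,j,x,a$. Put $\nu_i=\Phi(Q_i)$ and $w=k^{-2}\sum_{i,j}\nu_i\wedge\nu_j$. Then*
$$
\frac1{k^2}\sum_{i,j}\|\nu_i-\nu_j\|_1\le\frac{\Gamma K}{\rho}\sum_x w(x)h(x).
$$

*Proof.* Fix $x$ and $\tau>0$, and apply Lemma 2 to the vectors $Q_i(x,\cdot)$ with $\nu_i(x)>\tau$. Integrating over $\tau$ gives
$$
\sum_{i,j}(\nu_i\wedge\nu_j)(x)\,\|G(Q_i)(x)-G(Q_j)(x)\|_1\le k^2w(x)\,\Gamma h(x)/\rho .
$$
Sum over $x$ and use Lemma 1. ∎

Since $\sum_xw(x)\le1$, the operator $H$ maps any finite family of diameter $d$ to a family whose average pairwise distance is at most $\Gamma\Lambda d$. The condition $\Gamma\Lambda<1$ does not imply uniqueness of the equilibrium (Remark 3). We show next that it does imply learnability.

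## 4 Optimistic Q-Learning Algorithm

Throughout this section, $\Gamma\Lambda<1$. Dividing $r$ and $\Omega$ by $L$, we may assume $L=1$. Then $\Phi$ is $\Lambda$-Lipschitz, and $\Lambda<2$. The algorithm uses the simulator only through two standard random operators.

**Lemma 3.** *Let $\xi,\gamma\in(0,1)$. Given $\mu$ or $Q$, one can compute a table $\hat q(\mu)$ or a state-measure $\hat\Phi(Q)$ such that, with probability at least $1-\gamma$,*
$$
\|\hat q(\mu)-q_\mu\|_\infty\le\xi,\qquad\text{respectively}\qquad\|\hat\Phi(Q)-\Phi(Q)\|_1\le\xi .
$$
*The number of samples and operations is polynomial in $|\mathsf X|$, $|\mathsf A|$, $1/\xi$, $\ln(1/\gamma)$, $1/(1-\beta)$, $1/(1-K_x-K_\mu)$ and $\|r\|_\infty+\|\Omega\|_\infty$. An evaluation of $G$ or $\Omega^*$ counts as one operation.*

*Proof.* See Appendix 7.4. ∎

Given the target accuracy $\varepsilon$, set
$$
\delta:=c_*(1-\Gamma\Lambda)^2,\qquad \varepsilon_1:=\min(1,\rho\varepsilon/4),\qquad \xi:=\delta\varepsilon_1,
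$$
where $c_*\le1/202$ is a sufficiently small absolute constant. Suppose that tables $\hat q_i=\hat q(\mu_i)$ have been learned at $\mu_1,\dots,\mu_t$. We define the optimistic Q-function and the distance to the data by
$$
U_t(\mu):=\min_{i\le t}\{\hat q_i+(1+\delta)\|\mu-\mu_i\|_1\},\qquad D_t(\mu):=\min_{i\le t}\|\mu-\mu_i\|_1 .
$$

Each round finds an approximate equilibrium of the optimistic model and learns the true Q-function there. To find this equilibrium, Algorithm 1 guesses its distances to a few nearby data points.

> **Algorithm 1 (search in round $t$).**
> For each $s\le t$ and each $d\in\{\varepsilon_1,2\varepsilon_1,4\varepsilon_1,\dots\}$ with $d\le4$:
>
> 1. Choose a maximal set $I\subset\{i\le t:\|\mu_i-\mu_s\|_1\le6d/\delta\}$ whose points $\mu_i$ are at mutual distances at least $\delta d$.
> 2. For each vector $(l_i)_{i\in I}$ of multiples of $\delta d$ in $[0,7d/\delta]$, form
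> $$Q=\min_{i\in I}\{\hat q_i+(1+\delta)l_i\},\qquad \mu=\hat\Phi(Q).$$
> Return $\mu$ if $\|\hat\Phi(U_t(\mu))-\mu\|_1\le200\,\delta\max(\varepsilon_1,D_t(\mu))$.

> **Algorithm 2 (optimistic Q-learning).**
> Start with any $\mu_1$. For $t=1,2,\dots$:
>
> 1. Learn $\hat q_t=\hat q(\mu_t)$, and obtain $\mu$ from Algorithm 1.
> 2. If $D_t(\mu)\le\varepsilon_1$, return the policy $G(U_t(\mu))$. Otherwise set $\mu_{t+1}=\mu$.

In the next two lemmas, all calls to $\hat q$ and $\hat\Phi$ are assumed to have error at most $\xi$. The function $U_t$ is $(1+\delta)$-Lipschitz and nonincreasing in $t$. By Assumption 2,
$$
q_\mu-\xi\le U_t(\mu)\le q_\mu+\xi+3D_t(\mu).\tag{2}
$$

**Lemma 4.** *Algorithm 1 returns a state-measure $\mu$, and this state-measure satisfies*
$$
\|\Phi(U_t(\mu))-\mu\|_1\le201\,\delta\max(\varepsilon_1,D_t(\mu)).\tag{3}
$$

*Proof.* See Appendix 7.5. ∎

The following lemma is the key step. The points $\mu_t$ come from different models, so Proposition 1 does not apply to them directly. Optimism resolves this, because the models change in only one direction.

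**Lemma 5.** *Let $k=\lceil1/\delta\rceil$ and $B=1+\lceil|\mathsf A|/\delta\rceil$. For no $d>0$ do $Bk+1$ of the points $\mu_t$ have all their mutual distances in $[d,(1+\delta)d]$.*

*Proof.* Suppose that they do, and discard the earliest one. Every remaining index $t$ satisfies $\varepsilon_1<D_{t-1}(\mu_t)\le2d$. For these indices, put $Q_t=U_{t-1}(\mu_t)$ and $\nu_t=\Phi(Q_t)$. By (2), $\|Q_t-q_{\mu_t}\|_\infty\le7d$. Together with (3), this gives, for $s\ne t$,
$$
\|Q_s-Q_t\|_\infty\le16d,\qquad\|\nu_s-\nu_t\|_1=(1+O(\delta))d.\tag{4}
$$
Moreover, for $s<t$,
$$
Q_t\le U_{s-1}(\mu_t)\le Q_s+(1+\delta)^2d.\tag{5}
$$

Divide the indices into $B$ consecutive blocks of size $k$. Let $\underline Q_b$ be the entrywise minimum of the tables in the first $b$ blocks. For $b\ge2$, define
$$
\Delta_b(x):=\max_a(\underline Q_{b-1}-\underline Q_b)(x,a)\ge0 .
$$
By (4) and telescoping,
$$
\Delta_b(x)\le16d,\qquad\sum_{b=2}^B\Delta_b(x)\le16|\mathsf A|d.\tag{6}
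$$
By (5), every table in block $b\ge2$ lies between $\underline Q_b$ and $\underline Q_{b-1}+(1+\delta)^2d$. Let $w_b=k^{-2}\sum\nu_s\wedge\nu_t$, where $s,t$ range over block $b$. Proposition 1 and (4) yield
$$
(1-O(\delta))d\le\Gamma\Lambda\Big((1+\delta)^2d+\sum_xw_b(x)\Delta_b(x)\Big).\tag{7}
$$

We claim that $w_b$ hardly depends on $b$. In $L^2(\mathsf X\times(0,1))$, let $f_b$ be the average over block $b$ of the functions $(x,\tau)\mapsto1_{\{\tau<\nu_t(x)\}}$. The inner product of two such indicators is $1-\frac12\|\nu_s-\nu_t\|_1$. Since $d\le2$ and $1/k\le\delta$, (4) gives
$$
\langle f_b,f_{b'}\rangle=1-d/2+O(\delta)
$$
for all $b,b'$, equal or not. Hence $\|f_b-f_1\|_2=O(\sqrt\delta)$. As $w_b(x)=\int_0^1 f_b(x,\tau)^2\,d\tau$, we obtain
$$
\|w_b-w_1\|_1\le\|f_b-f_1\|_2\,\|f_b+f_1\|_2=O(\sqrt\delta).
$$

By (6), some $b\ge2$ satisfies $\sum_xw_1(x)\Delta_b(x)\le16\delta d$. For this block, $\sum_xw_b(x)\Delta_b(x)=O(\sqrt\delta\,d)$. Then (7) gives $1-\Gamma\Lambda\le O(\sqrt\delta)$, which is false when $c_*$ is small enough. ∎

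We can now bound the cost of the algorithm. We state the result without the normalization $L=1$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold with $\Lambda<\sqrt2$, or with $|\mathsf A|=2$ and $\Lambda<2$. There is a constant $C$, depending only on $\Lambda$ and $|\mathsf A|$, with the following property. For all $\varepsilon,\gamma\in(0,1)$, with probability at least $1-\gamma$, Algorithm 2 returns an $\varepsilon$-equilibrium policy after at most*
$$
J:=C\Big(1+\frac{L}{\rho\varepsilon}\Big)^{C}
$$
*calls to the operators of Lemma 3, each run with failure probability $\gamma/J$. In particular, the number of samples and operations is polynomial in $|\mathsf X|$, $1/\varepsilon$ and $\ln(1/\gamma)$.*

*Proof.* Assume first that all calls are accurate. Consider a subset of the points $\mu_t$ in which the ratio of the largest distance to the smallest is at most $\alpha$. Color each pair by its distance, rounded down to a power of $1+\delta$. The number of colors depends only on $\alpha$ and $\delta$. By Lemma 5, there is no monochromatic set of size $Bk+1$. Ramsey's theorem therefore bounds the size of the subset by a number $R(\alpha)$ that depends only on $\alpha$, $\delta$ and $|\mathsf A|$.

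It follows that the points $\mu_t$ in any ball of radius $d$ are covered by $R(4)$ balls of radius $d/2$: take a maximal $d/2$-separated subset as centers. By iteration, all the points are covered by $R(4)^j$ balls of radius $2^{1-j}$. The points are more than $\varepsilon_1$ apart, so the number of rounds is at most
$$
R(4)^{\lceil\log_2(4/\varepsilon_1)\rceil}.
$$
Each set $I$ in Algorithm 1 has at most $R(12/\delta^2)$ elements. Hence round $t$ examines at most
$$
t\,\log_2(8/\varepsilon_1)\,(1+7/\delta^2)^{R(12/\delta^2)}
$$
candidates. This gives the bound $J$.

At termination, let $Q=U_t(\mu)$ and $\pi=G(Q)$, so that $M(\pi)=\Phi(Q)$. By (2) and (3),
$$
\|Q-q_{M(\pi)}\|_\infty\le\xi+3\varepsilon_1+201\delta\varepsilon_1\le4\varepsilon_1\le\rho\varepsilon .
$$
Since $G$ is $1/\rho$-Lipschitz, $\pi$ is an $\varepsilon$-equilibrium policy. Finally, by a union bound, the first $J$ calls are all accurate with probability at least $1-\gamma$. ∎

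**Remark 2.** The number $J$ does not depend on $|\mathsf X|$. The constant $C$ is very large, and we make no claim of practical efficiency.

## 5 Exponential Lower Bound

We first describe a family of hard fixed-point problems and then realize it by games. For $v,v'\in\mathbb R^n$, write
$$
|v|:=\frac1n\sum_j|v_j|,\qquad\bar v:=\frac1n\sum_jv_j,\qquad(v,v'):=\frac1n\sum_jv_jv'_j .
$$

**Proposition 2.** *There is an absolute constant $C_0$ such that, for every $\eta\in(0,1)$, there are an integer $m$ and constants $\kappa,C_1>0$ with the following property. Let $n$ be a sufficiently large multiple of $2m$, and let $N=\lfloor e^{\kappa n}\rfloor$. There are vectors $c_0,\dots,c_{N-1}\in\{\pm1\}^n$ and maps $F_\sigma:\mathbb R^n\to[-C_1,C_1]^n$, indexed by the permutations $\sigma$ of $\{0,\dots,N-1\}$, such that:*

*(a) $\|F_\sigma(v)-F_\sigma(v')\|_\infty\le(2+C_0\eta)|v-v'|$ for all $v,v'$.*

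*(b) If $|F_\sigma(v)-v|\le1/m$, then $\sigma^{-1}(0)$ is the unique maximizer of $i\mapsto(v,c_i)$.*

*(c) If $\sigma$ is uniformly random, an algorithm that evaluates $F_\sigma$ at $S$ points outputs $\sigma^{-1}(0)$ with probability at most $(8S+1)/N$.*

*Proof.* See Appendix 7.6. ∎

**Theorem 2.** *Fix $\mathsf A$, $\Omega$, $\beta$ and a number $\Lambda_0>2$. There are $\varepsilon_0,c>0$, a reward bound, and constants in Assumptions 1 and 2 with $\Lambda\le\Lambda_0$, such that the following holds for infinitely many values of $|\mathsf X|$. Any randomized algorithm that returns an $\varepsilon_0$-equilibrium policy with probability at least $1/2$ in every game with these constants needs $e^{c|\mathsf X|}$ simulator calls in the worst case. This holds even if $p$ is known and does not depend on $\mu$.*

*Proof.* Choose $\eta$ with $(2+C_0\eta)/(1-\eta)^2\le\Lambda_0$. By Appendix 7.1, there are $q^0\in\mathbb R^{\mathsf A}$ and $s\in\{\pm1\}^{\mathsf A}$ such that
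$$
\phi(g):=\langle s,G(q^0+gs)\rangle
$$
is differentiable at $0$, with $\phi'(0)\ge(1-\eta)/\rho$. Choose $\tau>0$ so small that
$$
\Big|\frac{\phi(\tau t/\phi'(0))-\phi(0)}{\tau}-t\Big|\le\frac1{2m}\qquad\text{for }|t|\le C_1.\tag{8}
$$

Let $\mathsf X=\{1,\dots,n\}\times\{\pm1\}$. From the state $(j,i)$, action $a$ leads to $(j,s(a))$ with probability $\eta$, and to a uniformly random state otherwise. Assumption 1 holds with $K_a=K_x=\eta$ and $K_\mu=0$. Define
$$
v_j(\mu):=\frac1\tau\Big(\frac n\eta\big(\mu(j,1)-\mu(j,-1)\big)-\phi(0)\Big),\qquad g(\mu):=\frac{\tau}{\phi'(0)}F_\sigma(v(\mu)),
$$
and
$$
q_\mu((j,i),a):=q^0(a)+g_j(\mu)s(a).
$$
Define $r$ by equation (1), so that $q_\mu$ is the optimal Q-function. The reward is bounded uniformly in $n$, and a simulator call can be answered with one evaluation of $F_\sigma$.

We have $|v(\mu)-v(\hat\mu)|\le\|\mu-\hat\mu\|_1/(\tau\eta)$. By Proposition 2(a), Assumption 2 holds with $L=(2+C_0\eta)/(\eta\phi'(0))$. As $K=\eta/(1-\eta)$, this gives $\Lambda\le\Lambda_0$.

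Let $\varepsilon_0=\tau/(2m)$, let $\pi$ be an $\varepsilon_0$-equilibrium policy, and put $\mu=M(\pi)$. Invariance gives
$$
\mu(j,1)+\mu(j,-1)=\frac1n,\qquad \phi(0)+\tau v_j(\mu)=n\sum_i\mu(j,i)\langle s,\pi(j,i)\rangle .
$$
Therefore
$$
\frac1n\sum_j\big|\phi(0)+\tau v_j(\mu)-\phi(g_j(\mu))\big|\le\sum_x\mu(x)\|\pi(x)-G(q_\mu)(x)\|_1\le\varepsilon_0.\tag{9}
$$
By (8), $|F_\sigma(v(\mu))-v(\mu)|\le1/m$. The vector $v(M(\pi))$ can be computed from $\pi$ without knowing $\sigma$, and it reveals $\sigma^{-1}(0)$ by Proposition 2(b). By Proposition 2(c), the number $S$ of calls satisfies $8S+1\ge N/2$. ∎

**Remark 3.** The construction has three further consequences.

1. The hard games satisfy the Lipschitz bounds of [2, Assumption 1] with $K_1=2\eta$ and with $L_1$ independent of $|\mathsf X|$.
2. Only the average in (9) is used. By strong convexity, its square is at most $2/\rho$ times the regularized value that an agent started from $\mu$ can gain by deviating from $\pi$. So the lower bound also holds, with another constant accuracy, when the error is measured by this gain.
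3. Take instead $n=1$ and $F(v)=[(1+\eta)v]_{-1}^1$. For small $\tau$, the intermediate value theorem gives three equilibria. Hence uniqueness can fail for every $\Lambda>1$.

The two theorems combine into the main result of the paper.

**Corollary 1.** *Let $|\mathsf A|=2$, and fix $\Omega$, $\beta$ and $\Lambda_0>0$. The following statements are equivalent.*

*(i) For every $\varepsilon>0$, every reward bound, and all constants in Assumptions 1 and 2 with $\Lambda\le\Lambda_0$, an $\varepsilon$-equilibrium policy can be learned with probability at least $1/2$ from a number of samples polynomial in $|\mathsf X|$.*

*(ii) $\Lambda_0\le2$.*

*Proof.* By Theorems 1 and 2, only $\Lambda=2$ remains. Apart from Lemma 3, Section 4 uses no property of $q_\mu$ other than Assumption 2. We may therefore keep $q_\mu$ and replace $G$ by the maximizer map $G'$ of $(1+t)\Omega$, where $t>0$. This replaces $\Lambda$ by $2/(1+t)$. Applying (10) below to both regularizers and adding gives
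$$
\rho\|G(q)-G'(q)\|_1^2\le t(\max\Omega-\min\Omega).
$$
Choose $t$ so that $\|G(q)-G'(q)\|_1\le\varepsilon/2$ for all $q$, and run the algorithm with accuracy $\varepsilon/2$. ∎

## 6 Conclusion

We have shown that contraction is not the boundary of efficient learning in regularized mean-field games. With two actions, the boundary lies at half of the regularization that contraction requires, whatever the regularizer. Below that level, the sample complexity is exponential in the number of states.

One open problem is to find the threshold for larger action spaces, which lies in $[\sqrt2,2]$ and may depend on the regularizer. Another is to obtain Theorem 1 with a small exponent.

## 7 Appendix

### 7.1 Strong Convexity and Smoothness

The function $\Omega$ is $\rho$-strongly convex if, for all $u,u'\in\mathsf U$ and $t\in[0,1]$,
$$
\Omega(tu+(1-t)u')\le t\Omega(u)+(1-t)\Omega(u')-\tfrac\rho2t(1-t)\|u-u'\|_1^2 .
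$$
This implies
$$
\Omega^*(q)\ge\langle q,u\rangle-\Omega(u)+\tfrac\rho2\|u-G(q)\|_1^2\qquad\text{for all }u\in\mathsf U.\tag{10}
$$
We use the standard duality theorem [13]: a closed convex function is $\rho$-strongly convex in a norm if and only if its conjugate has a $1/\rho$-Lipschitz gradient with respect to the dual norm. Here $\nabla\Omega^*=G$. Since $\rho$ is the largest modulus, the Lipschitz constant of $G$ from $l_\infty$ to $l_1$ equals $1/\rho$.

By Rademacher's theorem, this constant is the essential supremum of the operator norm of the derivative of $G$. Almost everywhere, the derivative is a symmetric positive semidefinite matrix $W$. By the Cauchy–Schwarz inequality, its norm is
$$
\max_{s,s'\in\{\pm1\}^{\mathsf A}}\langle s',Ws\rangle=\max_{s\in\{\pm1\}^{\mathsf A}}\langle s,Ws\rangle .
$$
This gives the pair $(q^0,s)$ used in Theorem 2.

### 7.2 Proof of Lemma 1

Let $P_\pi(\mu)=\sum_{x,a}\mu(x)\pi(a|x)p(\cdot|x,a,\mu)$. We compare $P_\pi(\mu)$ with $P_{\hat\pi}(\hat\mu)$ for arbitrary $\mu,\hat\mu$. Replacing $\hat\mu$ by $\mu$ inside the kernel costs at most $K_\mu\|\mu-\hat\mu\|_1$.

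Next, split each of $\mu,\hat\mu$ into $\mu\wedge\hat\mu$ and a remainder of mass $\frac12\|\mu-\hat\mu\|_1$. The images of the remainders differ by at most $K_x\|\mu-\hat\mu\|_1$. The same splitting for actions shows that the two transition laws at a common state $x$ differ by at most $K_a\|\pi(x)-\hat\pi(x)\|_1$. Thus
$$
\|P_\pi(\mu)-P_{\hat\pi}(\hat\mu)\|_1\le(K_x+K_\mu)\|\mu-\hat\mu\|_1+K_a\sum_x(\mu\wedge\hat\mu)(x)\|\pi(x)-\hat\pi(x)\|_1 .
$$
Taking $\hat\pi=\pi$ shows that $P_\pi$ is a contraction. Applying the inequality at the two fixed points gives the bound.

### 7.3 Proof of Lemma 2

Let $u_i=G(q_i)$. If $|\mathsf A|=2$, these points lie on a segment of $l_1$-length at most $h/\rho$. Each point of the segment separates at most $k^2/2$ ordered pairs. Integrating along the segment proves the claim.

In general, choose $q_0$ with $\|q_i-q_0\|_\infty\le h/2$ for all $i$. Put $u_0=G(q_0)$, $v_i=u_i-u_0$ and
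$$
E(u):=\Omega(u)-\Omega(u_0)-\langle q_0,u-u_0\rangle .
$$
By (10) with $q=q_0$, we have $E(u)\ge\frac\rho2\|u-u_0\|_1^2$. By (10) with $q=q_i$ and $u=u_0$,
$$
E(u_i)\le\tfrac h2\|v_i\|_1-\tfrac\rho2\|v_i\|_1^2\le\frac{h^2}{8\rho}.
$$
Strong convexity now gives
$$
\frac\rho8\|v_i+v_j\|_1^2\le E\Big(\frac{u_i+u_j}2\Big)\le\frac{h^2}{8\rho}-\frac\rho8\|v_i-v_j\|_1^2 .
$$
Hence $\|v_i+v_j\|_1+\|v_i-v_j\|_1\le\sqrt2\,h/\rho$. It remains to show that $\sum_{i,j}\|v_i-v_j\|_1\le\sum_{i,j}\|v_i+v_j\|_1$. This holds coordinatewise, because real numbers $a_i$ satisfy
$$
\sum_{i,j}\big(|a_i+a_j|-|a_i-a_j|\big)=2\int_0^\infty\Big(\sum_i\operatorname{sgn}(a_i)1_{\{|a_i|>t\}}\Big)^2dt\ge0 .
$$

### 7.4 Proof of Lemma 3

For a given $\mu$, Hoeffding's inequality shows that all the distributions $p(\cdot|x,a,\mu)$ can be estimated within $\xi'$ in $l_1$ from polynomially many samples.

The right side of (1) is a $\beta$-contraction, and the optimal values are bounded by $V=(\|r\|_\infty+\|\Omega\|_\infty)/(1-\beta)$. So Q-iteration with the estimated kernel converges geometrically to a table within $\xi'V/(1-\beta)$ of $q_\mu$.

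For $\hat\Phi(Q)$, iterate the contraction $P_{G(Q)}$, estimating the kernel afresh at each step. After $j$ steps, the error is at most $2(K_x+K_\mu)^j+\xi'/(1-K_x-K_\mu)$. Choosing $\xi'$ and $j$ accordingly and taking a union bound completes the proof.

### 7.5 Proof of Lemma 4

Any returned point satisfies (3), since $\xi=\delta\varepsilon_1$. We show that some candidate passes the test.

By Brouwer's theorem, there is $\mu^*$ with $\Phi(U_t(\mu^*))=\mu^*$. Let $\mu_s$ be a nearest data point, and take the radius $d$ with $d/2<\max(\varepsilon_1,D_t(\mu^*))\le d$. If $\|\mu_i-\mu^*\|_1>5d/\delta$, then Assumption 2 and (2) give
$$
\hat q_i+(1+\delta)\|\mu_i-\mu^*\|_1>q_{\mu^*}-\xi+5d\ge U_t(\mu^*).
$$
So only indices with $\|\mu_i-\mu_s\|_1\le6d/\delta$ contribute to the minimum defining $U_t(\mu^*)$.

Each such $\mu_i$ is within $\delta d$ of a point indexed by $I$. Passing to that point changes the corresponding term by at most $2\xi+(2+\delta)\delta d\le5\delta d$. For $i\in I$, let $l_i$ be $\|\mu_i-\mu^*\|_1$ rounded down to a multiple of $\delta d$. The resulting table satisfies $\|Q-U_t(\mu^*)\|_\infty\le7\delta d$.

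Hence the candidate $\mu=\hat\Phi(Q)$ is within $15\delta d$ of $\mu^*$. The map $\Phi\circ U_t$ is $3$-Lipschitz, so
$$
\|\hat\Phi(U_t(\mu))-\mu\|_1\le61\delta d .
$$
Also, $\max(\varepsilon_1,D_t(\mu))\ge d/2-15\delta d\ge d/3$. The candidate therefore passes the test.

### 7.6 Proof of Proposition 2

The map will act on vectors of the form $\lambda+ac$, where $c$ is a codeword. It increases the amplitude $a$ when $(\lambda,\ln(1+a))$, suitably rescaled, lies in an annulus. It moves $\lambda$ in opposite directions on the two boundary circles of the annulus. Going once around the annulus turns $c_i$ into $c_{\sigma(i)}$. The resulting path is entered at $c_0$, and fixed points can occur only at its end.

Put $\delta=1/m$, where $m$ is a sufficiently large absolute multiple of $\lceil1/\eta\rceil$. Write $e=\sigma^{-1}(0)$. A sign vector is *balanced* if its mean is zero.

**Step 1: codebooks.** Two independent uniform balanced vectors of length $n/m$ have correlation exceeding $\delta$ in absolute value with probability at most $2\exp(-n\delta^3/4)$. This is Hoeffding's inequality for sampling without replacement [14]. With $\kappa=\delta^3/8$, there are therefore balanced vectors $b_0,\dots,b_{N-1}$ of this length whose pairwise correlations lie in $[-\delta,\delta]$.

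Let $c_i$ consist of $m$ copies of $b_i$. Let $c_i^k$ consist of $k$ copies of $b_{\sigma(i)}$ followed by $m-k$ copies of $b_i$. Define
$$
\mathcal C_0=\{c_i:0\le i<N\},\qquad\mathcal C_k=\{c_i^k:i\ne e\}\quad(1\le k<m),\qquad\mathcal C_*=\{c_0\}.
$$
Call two words *close* if $|c-c'|\le2\delta$, and *unrelated* if $|(c,c')|\le2\delta$. Comparing blocks gives the following facts.

- Distinct words of one codebook are unrelated.
- Two words from cyclically consecutive codebooks among $\mathcal C_0,\dots,\mathcal C_{m-1}$ are close or unrelated.
- In such a pair of codebooks, each word has a close word in the other codebook, with two exceptions: $c_e$ has none in $\mathcal C_1$, and $c_0$ has none in $\mathcal C_{m-1}$.

**Step 2: a decoder with Lipschitz constant $2(1+\eta)$.** Let $\mathbb E$ denote the average over coordinates. For a balanced word $c$, define
$$
\begin{aligned}
A_c(v)&=\mathbb E[v\mid c=1]-(1+\eta)\min_t\mathbb E\big[|v_j-t|\ \big|\ c_j=-1\big],\\
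B_c(v)&=\mathbb E[v\mid c=-1]+(1+\eta)\min_t\mathbb E\big[|v_j-t|\ \big|\ c_j=1\big].
\end{aligned}
$$
The two terms of each function depend on complementary halves of the coordinates. Hence both functions are $2(1+\eta)$-Lipschitz for $|\cdot|$. We claim that
$$
A_c\le B_{c'}\qquad\text{if $c$ and $c'$ are unrelated.}\tag{11}
$$
Let $\theta=(1+(c,c'))/2$, and let $v_{\pm\pm}$ be the averages of $v$ over the four cells determined by the signs of $c$ and $c'$. Then
$$
\mathbb E[v\mid c=1]-\mathbb E[v\mid c'=-1]=\theta(v_{++}-v_{--}).
$$
The minima in $A_c$ and $B_{c'}$ are at least $\min(\theta,1-\theta)$ times $|v_{-+}-v_{--}|$ and $|v_{++}-v_{-+}|$, respectively. Since $\theta\le(1+\eta)\min(\theta,1-\theta)$, (11) follows.

Call $c$ *active* at $v$ if $A_c(v)>B_c(v)$. By (11), unrelated words are never active together. For $k\in\{0,\dots,m-1,*\}$, put
$$
R_k(v)=\frac12\Big(\max_{c\in\mathcal C_k}A_c(v)+\min_{c\in\mathcal C_k}B_c(v)\Big)+\frac12\sum_{c\in\mathcal C_k}(A_c(v)-B_c(v))_+\,c .
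$$
If $c\in\mathcal C_k$ is active, then by (11) it is the unique maximizer and the unique minimizer in this formula. Each coordinate of $R_k(v)$ then equals $A_c(v)$ or $B_c(v)$. If no word is active, each coordinate equals some $(A_c(v)+B_{c'}(v))/2$. Thus each coordinate is a continuous selection from finitely many $2(1+\eta)$-Lipschitz functions, and so
$$
\|R_k(v)-R_k(v')\|_\infty\le2(1+\eta)|v-v'|.\tag{12}
$$

For $\lambda\in\mathbb R$, $a\ge0$ and a balanced word $c$, we have
$$
R_k(\lambda+ac)=\begin{cases}\lambda+ac,&c\in\mathcal C_k,\\ \lambda,&c\text{ is unrelated to every word of }\mathcal C_k.\end{cases}\tag{13}
$$
In the first case, $A_c=\lambda+a$ and $B_c=\lambda-a$. In the second, every $c'\in\mathcal C_k$ satisfies
$$
A_{c'}-\lambda=\lambda-B_{c'}=a\,(c,c')-(1+\eta)a\,(1-|(c,c')|)\le0 .
$$

**Step 3: the map.** Let $T$ be large in terms of $m$, and in particular $e^{T/2}\ge m$. For $v\in\mathbb R^n$, define
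$$
a=|v-\bar v|,\qquad w=\min(1+a,e^{5T}),\qquad y=\Big[\frac{\bar v}{Te^{5T}}\Big]_{-2}^{2},\qquad z=\frac{\ln w}T .
$$
In the $(y,z)$-plane, let $\mathsf S$ be the unit circle centered at $(0,3)$, and let $\mathsf I=\{1\}\times[0,3]$. Put $b(t)=(1+\eta)[2-10t]_0^1$ and
$$
\chi_\circ=b\big(\operatorname{dist}((y,z),\mathsf S)\big),\qquad\chi=b\big(\operatorname{dist}((y,z),\mathsf S\cup\mathsf I)\big),\qquad\chi_*=\chi-\chi_\circ\ge0 .
$$
Let $\vartheta$ be the piecewise linear function of the polar angle about $(0,3)$ that takes the values $0,m-1,m-1,m,m$ at the angles $0,\pi,3\pi/2,5\pi/3,2\pi$. For $0\le k<m$, put
$$
\chi_k=\chi_\circ\,\big(1-\operatorname{dist}(\vartheta,k+m\mathbb Z)\big)_+ .
$$
These are Lipschitz functions of $(y,z)$ with sum $\chi_\circ$. Call $\mathcal C_k$ *in use* if $\chi_k>0$. The weights have three properties.

- **(P1)** At most two of $\mathcal C_0,\dots,\mathcal C_{m-1}$ are in use, and they are cyclically consecutive.
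- **(P2)** If $z<3$, only $\mathcal C_{m-1},\mathcal C_0,\mathcal C_*$ can be in use, and $\chi_0>0$ implies $y>0$. The codebooks $\mathcal C_{m-1}$ and $\mathcal C_0$ are in use together only if $z<3$.
- **(P3)** If $\chi_*>0$, then $z<3$ and $y>4/5$. In this region, $\chi_0=\chi_\circ$.

Finally, put
$$
\ell=\sqrt{y^2+(z-3)^2},\qquad\ell_+=\sqrt{y^2+(z-3)_+^2},\qquad\zeta=[2z-1]_0^1,\qquad\psi=\Big[\frac{4(v,c_0)}w-1\Big]_0^1,
$$
$$
h=(1-\zeta)(1-y)+\zeta\big(1-\psi\ell_+-(1-\psi)\ell\big),
$$
and define
$$
F_\sigma(v)=Te^{5T}y+\eta wh+\sum_{k\in\{0,\dots,m-1,*\}}\chi_k\,(R_k(v)-\bar v)+\chi_*c_0 .
$$

**Step 4: proof of (a).** Near the support of $\chi$, the truncations of $y$ and $w$ are inactive. There, $Te^{5T}y=\bar v$ and $w=1+a$. Also, $\|R_k(v)-\bar v\|_\infty\le4a$ by (12) and (13). It follows that $F_\sigma$ is bounded uniformly in $n$ and $\sigma$.

The map is locally Lipschitz, so it suffices to bound its slope along segments. There are three contributions.

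- Freeze the weights $\chi_k$ and omit $\eta wh$. By (12), the slope is at most $|1-\chi|+2(1+\eta)\chi\le2+7\eta$.
- The point $(y,z)$ has slope at most $3/(Tw)$. The variation of the weights therefore contributes at most $12\sum_k\operatorname{Lip}(\chi_k)/T$, which is at most $\eta$ for large $T$.
- The function $w$ has slope at most $2$, and $\psi$ has slope at most $8/w$. As a function of $(y,z,\psi)$, $h$ is bounded and Lipschitz with absolute constants. So $\eta wh$ contributes $O(\eta)$.

This proves (a).

**Step 5: proof of (b).** Suppose that $|F_\sigma(v)-v|\le\delta$.

If $\chi=0$, then $F_\sigma(v)$ is a constant vector, so $a\le2\delta$. Hence $\zeta=0$, and $|1-y|\ge1/5$ because $\chi=0$. The mean of $F_\sigma(v)-v$ is
$$
(Te^{5T}y-\bar v)+\eta w(1-y).
$$
The first term is zero or has the sign of the second. So this mean has absolute value at least $\eta/5>\delta$, a contradiction.

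Thus $\chi>0$. By (P1), (P3) and (11), all active words in the codebooks in use are close to each other. If $\chi_\circ=0$, take $c=c_0$. Otherwise, take for $c$ an active word of a codebook in use, or any word of such a codebook if none is active. In the case $\chi_\circ>0$ we have $z>1$, so $w\ge1/\delta$ and $|\chi_*c_0|=O(\delta w)$.

In both cases, $F_\sigma(v)$ is within $O(\delta w)$ of a constant plus a nonnegative multiple of $c$. Consequently,
$$
|v-\bar v-ac|=O(\delta w).\tag{14}
$$
Let $g$ be the sum of the weights $\chi_k$ over the codebooks that contain a word close to $c$. Every other codebook in use consists of words unrelated to $c$. By (12)–(14),
$$
\big|\eta wh+(g-1)ac+\chi_*c_0\big|=O(\delta w).
$$
All words are balanced and $\delta/\eta$ is small. Separating the mean gives
$$
|h|\le1/100,\qquad|(g-1)ac+\chi_*c_0|=O(\delta w).\tag{15}
$$
The second bound excludes $g=1+\eta$. Indeed, its left side would be at least $\eta w$ if $\chi_\circ=0$, and at least $\eta w-O(\delta w)$ if $\chi_\circ>0$. We now distinguish two cases.

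*Case 1: $z<3$ and $c=c_0$.* By (P2) and (P3), $y>0$, so $\ell_+=y$. Either $\zeta=0$, or $w\ge e^{T/2}$ and (14) gives $\psi=1$. Hence $h=1-y$, and (15) gives $|y-1|\le1/100$. By (P3), $g=\chi_0+\chi_*=\chi=1+\eta$, which was excluded.

*Case 2: $z\ge3$ or $c\ne c_0$.* Here $\chi_\circ>0$, so $\zeta=1$. If $z\ge3$, then $\ell_+=\ell$. If $z<3$, then $c$ is unrelated to $c_0$ by (P2) and Step 1, so (14) gives $\psi=0$. Either way $h=1-\ell$. By (15), $\chi_\circ=1+\eta$ and $\chi_*=0$.

Since $g\ne1+\eta$, some codebook in use has no word close to $c$. This is one of the two exceptions of Step 1. By (P2), the second exception belongs to Case 1. Therefore $c=c_e$. Now (14) and $a=w-1\ge w/2$ show that $(v,c_e)>(v,c_i)$ for every $i\ne e$. This proves (b).

**Step 6: proof of (c).** Let $\mathcal E_\sigma=\{(i,\sigma(i)):i\ne e\}$. Only $\mathcal C_1,\dots,\mathcal C_{m-1}$ depend on $\sigma$, and at most two of them are in use at any $v$. The value $R_k(v)$ is determined by a maximizer of $A_c(v)$ and a minimizer of $B_c(v)$. So an evaluation of $F_\sigma$ can be simulated by four questions of the following form: given a total order on all pairs $(i,i')$, return the first pair that lies in $\mathcal E_\sigma$. We allow the algorithm $4S$ such questions and fix its internal randomness.

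Let $j$ be a uniform index independent of $\sigma$, and let $\sigma'=\sigma\circ(e\ j)$. The map $(\sigma,j)\mapsto(\sigma',e)$ is an involution. Hence $e$ is uniform and independent of $\sigma'$. Moreover,
$$
\mathcal E_\sigma\setminus\mathcal E_{\sigma'}\subset\{(j,\sigma(j))\},\qquad\mathcal E_{\sigma'}\setminus\mathcal E_\sigma\subset\{(e,\sigma'(e))\}.
$$
So the runs on $\sigma$ and $\sigma'$ agree unless the first receives a pair starting with $j$ or the second receives a pair starting with $e$. By independence, each of these events has probability at most $4S/N$. Also by independence, the run on $\sigma'$ outputs $e$ with probability at most $1/N$. Thus the run on $\sigma$ outputs $e$ with probability at most $(8S+1)/N$. ∎
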